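\documentclass[aps,prb,reprint]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\PG}{P_{\mathrm{GOE}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Random matrix quantum impurity model as a conditioned Gaussian Orthogonal Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Debertolis and Florens for the joint distribution of
eigenenergies and impurity weights of a non-interacting level coupled to a bath of $N$ orbitals in
the Gaussian Orthogonal Ensemble (GOE). Up to a rotation of the bath, this model is a GOE matrix of
size $N+1$, conditioned on one diagonal entry and on the length of the rest of that row. Two sum
rules turn these conditions into the two impurity constraints of the formula, and all its other
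factors form the ordinary GOE distribution. The bath is never diagonalized, and no Cauchy
determinant or contour integral is needed. The proof covers every $N\geq1$, impurity energy and
hybridization, the delta functions being understood as limits of narrow windows in a normalized
distribution. For non-zero hybridization, it also gives the normalization relative to the GOE.
\end{abstract}

\maketitle

\section{Introduction}

A discrete level coupled to a chaotic background is a basic problem of random matrix theory. It
describes doorway states in nuclei~\cite{WM}, as well as a small quantum dot attached to a chaotic
reservoir~\cite{DMW}. Local observables, such as the charge of the dot, involve both the energies
of the coupled system and the weights of its eigenstates on the level. Debertolis and
Florens~\cite{DF} recently obtained the exact joint distribution of these quantities for a bath in
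the Gaussian Orthogonal Ensemble (GOE), and based their large $N$ study of the charge on it.

Their derivation, the only one of which we are aware, extends the method used for rank-one
perturbations by Aleiner and Matveev~\cite{AM} and by Bogomolny~\cite{Bog}. It starts from the GOE
distribution of the energies and weights of the isolated bath, and reaches those of the coupled
system by two successive changes of variables. Each requires solving a Cauchy system and evaluating
a Jacobian, and residue calculations are then needed to transform the normalization condition.
After many cancellations, the result is again a GOE distribution, with one more level and two more
constraints.

In this work, we turn this last observation into a proof. We start from the same classical GOE
distribution, but at size $N+1$ instead of $N$. The energies and weights are then the desired
variables from the outset, and it only remains to recognize that the two constraints fix the energy
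and the hybridization of the impurity.

The ingredients of this argument are known separately. The two sum rules are standard for doorway
states~\cite{WM}, and the rotation of the coupling vector onto a single orbital is used in
Ref.~\cite{DMW}. This rotation is also the first step in the tridiagonal reduction of
Trotter~\cite{Trotter} and of Dumitriu and Edelman~\cite{DE}. The closest precedent for our
strategy is Ref.~\cite{DE}, where the Jacobian for tridiagonal matrices is found by describing one
GOE matrix in two ways; we need neither that Jacobian nor the full reduction. Similarly, Gaussian
bordered matrices were related to an ensemble of size $N+1$ in Ref.~\cite{BFF}, and a rank-one
perturbation can be treated by reweighting the GOE through the first sum rule, see Proposition~2.3
of Ref.~\cite{For}. Our contribution is to combine these ideas into a direct proof of the formula of
Ref.~\cite{DF}.

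\section{Summary of results}
\label{sec:summary}

The model, defined in Sec.~\ref{sec:model}, has $N\geq1$ bath orbitals, a disorder strength
$\sigma>0$, and arbitrary real values of the impurity energy $\epsilon_d$ and hybridization $V$. Its
eigenenergies $E_0<\dots<E_N$ and impurity weights $z_0,\dots,z_N$ are to be compared with the
eigenvalues of a GOE matrix of size $N+1$ and the squared components of its eigenvectors on one
site. The latter have the textbook distribution~\cite{Mehta}
\begin{align}
\PG[E,z]={}&C\,\delta\Big(1-\sum_\alpha z_\alpha\Big)\,
e^{-\frac{1}{4\sigma^2}\sum_\alpha E_\alpha^2}\nonumber\\
&\times\prod_{\alpha<\beta}|E_\beta-E_\alpha|\,\prod_\alpha\frac{1}{\sqrt{z_\alpha}},
\label{eq:GOE}
\end{align}
where Greek indices run from $0$ to $N$, $z_\alpha>0$, and $C$ normalizes the distribution. The
result to be proved, Eq.~(17) of Ref.~\cite{DF}, is that the impurity model has the distribution
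\begin{align}
P[E,z]\propto{}&\;\delta\Big(V^2-\sum_\alpha E_\alpha(E_\alpha-\epsilon_d)z_\alpha\Big)\nonumber\\
&\times\delta\Big(\epsilon_d-\sum_\alpha E_\alpha z_\alpha\Big)\,\PG[E,z].
\label{eq:main}
\end{align}

To state this precisely, let $W_\eta[E,z]$ be the product of the two delta functions displayed in
Eq.~\eqref{eq:main}, each replaced by the window $\delta_\eta(x)$ equal to $1/(2\eta)$ for
$|x|<\eta$ and to zero otherwise. Then, for every bounded continuous function $f(E,z)$, the disorder
average in the impurity model is
\begin{equation}
\overline{f}=\lim_{\eta\to0}
\frac{\int\mathcal{D}E\,\mathcal{D}z\;f\,W_\eta\,\PG}
{\int\mathcal{D}E\,\mathcal{D}z\;W_\eta\,\PG},
\label{eq:precise}
\end{equation}
with $\mathcal{D}E\,\mathcal{D}z=\prod_\alpha\dd E_\alpha\,\dd z_\alpha$.

Equation~\eqref{eq:precise} is proved in Sec.~\ref{sec:proof}. In Sec.~\ref{sec:norm}, we show that
its numerator and denominator converge separately when $V\neq0$, compute the resulting
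normalization, and apply the formula to the impurity charge. For completeness, the standard
derivation of Eq.~\eqref{eq:GOE} is recalled in Appendix~\ref{app:GOE}.

\section{Impurity model as a bordered random matrix}
\label{sec:model}

We consider the spinless Hamiltonian~\cite{DF}
\begin{equation}
\hat H=\epsilon_d\,d^\dagger d+V\big(d^\dagger c_1+c_1^\dagger d\big)
+\sum_{i,j=1}^{N}G_{ij}\,c_i^\dagger c_j ,
\label{eq:H}
\end{equation}
where the real symmetric matrix $G$ has the GOE density proportional to $\exp(-\Tr\,G^2/4\sigma^2)$.
The entries $G_{ij}$ with $i\leq j$ are thus independent centered Gaussian variables, of variance
$2\sigma^2$ on the diagonal and $\sigma^2$ elsewhere. Moreover, $RGR^T$ has the same distribution as
$G$ for any fixed orthogonal matrix $R$.

These are the conventions of Eqs.~(5) and (14) of Ref.~\cite{DF}, on which the derivation given there
rests. (Its Eq.~(6) does not display the doubled diagonal variance, and the coupling in its Eq.~(15)
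is to be read as $V\delta_{j1}$.)

For a real number $a$ and a vector $v\in\mathbb{R}^N$, we introduce the bordered matrix
\begin{equation}
H(a,v)=\begin{pmatrix}a&v^T\\ v&G\end{pmatrix},
\label{eq:border}
\end{equation}
with rows and columns labeled $0,\dots,N$. We denote by $E_\alpha$ its ordered eigenvalues, by
$\psi(\alpha)$ its orthonormal eigenvectors, and by $z_\alpha=|\psi_0(\alpha)|^2$ their weights on
site $0$. The one-particle matrix of Eq.~\eqref{eq:H} is $H(\epsilon_d,Vu)$, where
$u=(1,0,\dots,0)^T$.

For any fixed real $a$ and $b$, the spectrum of $H(a,bu)$ is almost surely non-degenerate, so that
the weights are well defined. Indeed, its discriminant is a polynomial in the entries of $G$. This
polynomial is non-zero for a diagonal $G$ with $G_{11}\neq a$ and the other diagonal entries large
and distinct, and hence vanishes only on a set of measure zero.

\section{Proof of the exact probability distribution}
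\label{sec:proof}

We fix a bounded continuous function $f$, and define for $s\geq0$
\begin{equation}
F(a,s)=\overline{f(E,z)}\quad\text{for the matrix }H(a,\sqrt{s}\,u),
\end{equation}
the bar being the average over $G$. Non-degenerate eigenvalues and their projectors depend
continuously on the matrix, so $F$ is continuous by dominated convergence. The proof now takes three
steps.

{\it (i) Only the length of $v$ matters.}
Given $v$, choose an orthogonal matrix $R$ with $Rv=|v|u$. Then
\begin{equation}
\begin{pmatrix}1&0\\0&R\end{pmatrix}H(a,v)\begin{pmatrix}1&0\\0&R^T\end{pmatrix}
=\begin{pmatrix}a&|v|u^T\\ |v|u&RGR^T\end{pmatrix}.
\end{equation}
This transformation leaves site $0$ fixed, so it changes neither the energies nor the weights. Since
$RGR^T$ is distributed as $G$, the average of $f$ over $G$ for the matrix $H(a,v)$ is $F(a,|v|^2)$.
In particular, the left side of Eq.~\eqref{eq:precise} is $F(\epsilon_d,V^2)$.

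{\it (ii) The constraints involve only the border.}
The $00$ entries of $H(a,v)$ and of its square give the sum rules
\begin{equation}
\sum_\alpha E_\alpha z_\alpha=a,\qquad \sum_\alpha E_\alpha^2 z_\alpha=a^2+|v|^2 .
\label{eq:sumrules}
\end{equation}
Therefore $W_\eta[E,z]=w_\eta(a,|v|^2)$, where
\begin{equation}
w_\eta(a,s)=\delta_\eta\big(V^2-s-a(a-\epsilon_d)\big)\,\delta_\eta(\epsilon_d-a)
\label{eq:w}
\end{equation}
does not depend on $G$. The support of $w_\eta$ shrinks to the point $(\epsilon_d,V^2)$ as
$\eta\to0$.

{\it (iii) A Gaussian border gives the GOE.}
Let $a$ and the components of $v$ be centered Gaussian variables of variances $2\sigma^2$ and
$\sigma^2$ respectively, independent of each other and of $G$. We write $\langle\cdots\rangle$ for
the average over them. By definition, $H(a,v)$ is now a GOE matrix of size $N+1$, so $(E,z)$ follows
Eq.~\eqref{eq:GOE}. Averaging over $G$ first, steps (i) and (ii) give
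\begin{equation}
\frac{\int\mathcal{D}E\,\mathcal{D}z\;f\,W_\eta\,\PG}
{\int\mathcal{D}E\,\mathcal{D}z\;W_\eta\,\PG}
=\frac{\big\langle w_\eta(a,|v|^2)\,F(a,|v|^2)\big\rangle}
{\big\langle w_\eta(a,|v|^2)\big\rangle}.
\label{eq:key}
\end{equation}
The denominator is positive, because $w_\eta(a,|v|^2)>0$ for $(a,v)$ near $(\epsilon_d,Vu)$. The
right side is thus a weighted mean of the continuous function $F$ over a region that shrinks to
$(\epsilon_d,V^2)$, and it tends to $F(\epsilon_d,V^2)$. This proves Eq.~\eqref{eq:precise} for all
$N\geq1$, $\epsilon_d$ and $V$.

\section{Normalization and impurity charge}
\label{sec:norm}

Throughout this section, we assume $V\neq0$. In step (iii), $a$ is Gaussian and $|v|^2/\sigma^2$ is
an independent chi-squared variable with $N$ degrees of freedom. The joint density of $a$ and
$s=|v|^2$ is therefore
\begin{equation}
p(a,s)=\frac{e^{-a^2/4\sigma^2}}{\sqrt{4\pi}\,\sigma}\;
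\frac{s^{N/2-1}\,e^{-s/2\sigma^2}}{(2\sigma^2)^{N/2}\,\Gamma(N/2)},
\end{equation}
which is continuous and positive for $s>0$. Integrating Eq.~\eqref{eq:w} over $s$ and then over $a$
shows that $w_\eta$ has unit integral. The denominator of Eq.~\eqref{eq:key} thus tends to
$p(\epsilon_d,V^2)$, and the numerator to $p(\epsilon_d,V^2)\,\overline{f}$. Hence
Eq.~\eqref{eq:main} becomes an equality when its right side is divided by $p(\epsilon_d,V^2)$.

The delta functions may then also be evaluated by the usual elimination of variables. Indeed, by
Eq.~\eqref{eq:sumrules}, a common shift of the energies changes $a$ at fixed $s$, while a dilation
about $a$ changes $s>0$ at fixed $a$, so the two constraints have independent gradients. No
probability is carried by the boundary of the domain: the spectrum is almost surely non-degenerate,
and $z_\alpha=0$ would require an eigenvector of $G$ orthogonal to $u$, an event of probability zero.

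Finally, the zero temperature charge $n_d=\sum_\alpha\Theta(-E_\alpha)z_\alpha$ is discontinuous only
where an energy vanishes. This also has probability zero, since $\det H(\epsilon_d,Vu)$ is a non-zero
polynomial in $G$: it equals $\epsilon_d\,g-V^2$ at $G=\diag(g,1,\dots,1)$. For $f=h(n_d)$ with $h$
continuous on $[0,1]$, dominated convergence still makes $F$ continuous at $(\epsilon_d,V^2)$, which
is all that step (iii) uses. Equation~\eqref{eq:precise} therefore holds for these functions too.
This is the representation of the charge distribution in Eq.~(18) of Ref.~\cite{DF},
\begin{equation}
P(n_d)=\int\!\mathcal{D}E\,\mathcal{D}z\;P[E,z]\,
\delta\Big(n_d-\sum_\alpha\Theta(-E_\alpha)z_\alpha\Big).
\label{eq:charge}
\end{equation}

\section{Conclusion}

We have shown that the energies and weights of a level coupled to a GOE bath are those of a GOE
matrix with one more site, conditioned so that the local density of states on that site has mean
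$\epsilon_d$ and variance $V^2$. This accounts for every factor in the formula of Debertolis and
Florens, and explains why the impurity enters the level repulsion on the same footing as the bath
orbitals. One rotation and two sum rules replace the two changes of variables of the original
derivation.

Our argument concerns the exact distribution at finite $N$, and we have not revisited the large $N$
saddle point analysis of Ref.~\cite{DF}. It would be interesting to see whether the description as a
conditioned GOE also helps to evaluate Eq.~\eqref{eq:charge} at weak hybridization, where that
analysis does not apply.

\appendix

\section{Derivation of the GOE distribution}
\label{app:GOE}

We recall the classical argument~\cite{Mehta} for Eq.~\eqref{eq:GOE}, which makes no reference to the
impurity. Outside a set of measure zero, a real symmetric matrix of size $N+1$ can be written as
$H=O\Lambda O^T$, with $\Lambda=\diag(E_0,\dots,E_N)$, $E_0<\dots<E_N$, and $O$ orthogonal and unique
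up to the signs of its columns. In terms of the antisymmetric matrix $A=O^T\dd O$, we have
$O^T\dd H\,O=\dd\Lambda+A\Lambda-\Lambda A$, that is,
\begin{equation}
(O^T\dd H\,O)_{\alpha\beta}=\delta_{\alpha\beta}\,\dd E_\alpha+(E_\beta-E_\alpha)A_{\alpha\beta}.
\end{equation}
Conjugation by $O$ preserves the Lebesgue measure on symmetric matrices. The volume element
$\prod_{\alpha<\beta}A_{\alpha\beta}$ is invariant under left multiplication of $O$, and is thus the
Haar measure $\dd\mu(O)$ up to a constant. Consequently,
\begin{equation}
e^{-\frac{\Tr H^2}{4\sigma^2}}\,\dd H\propto
e^{-\frac{\sum_\alpha E_\alpha^2}{4\sigma^2}}\prod_{\alpha<\beta}|E_\beta-E_\alpha|\,
\mathcal{D}E\,\dd\mu(O).
\end{equation}
With the column signs chosen at random, $O$ is Haar distributed and independent of the energies. Its
row $q_\alpha=O_{0\alpha}$ is then uniform on the unit sphere, with measure proportional to
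$\delta(1-\sum_\alpha q_\alpha^2)\prod_\alpha\dd q_\alpha$. Setting $z_\alpha=q_\alpha^2$, so that
$|\dd q_\alpha|=\dd z_\alpha/(2\sqrt{z_\alpha})$, gives Eq.~\eqref{eq:GOE}.

\begin{thebibliography}{10}

\bibitem{WM} H.~A. Weidenm\"uller and G.~E. Mitchell, \emph{Random matrices and chaos in nuclear
physics: Nuclear structure}, Rev. Mod. Phys. \textbf{81}, 539 (2009).

\bibitem{DMW} A. De~Pace, A. Molinari, and H.~A. Weidenm\"uller, \emph{Interaction of regular and
chaotic states}, arXiv:nucl-th/0611009.

\bibitem{DF} M. Debertolis and S. Florens, \emph{Random matrix theory of charge distribution in
disordered quantum impurity models}, arXiv:2507.22586.

\bibitem{AM} I.~L. Aleiner and K.~A. Matveev, \emph{Shifts of random energy levels by a local
perturbation}, Phys. Rev. Lett. \textbf{80}, 814 (1998).

\bibitem{Bog} E. Bogomolny, \emph{Modification of the Porter-Thomas distribution by rank-one
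interaction}, Phys. Rev. Lett. \textbf{118}, 022501 (2017).

\bibitem{Trotter} H.~F. Trotter, Adv. Math. \textbf{54}, 67 (1984).

\bibitem{DE} I. Dumitriu and A. Edelman, \emph{Matrix models for beta ensembles}, J. Math. Phys.
\textbf{43}, 5830 (2002).

\bibitem{BFF} K.~E. Bassler, P.~J. Forrester, and N.~E. Frankel, \emph{Edge effects in some
perturbations of the GUE}, arXiv:1005.3096.

\bibitem{For} P.~J. Forrester, \emph{Rank 1 perturbations in random matrix theory -- a review of
exact results}, arXiv:2201.00324.

\bibitem{Mehta} M.~L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, Amsterdam, 2004).

\end{thebibliography}

\end{document}
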